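# Private Automaton Runs Make Simple Rewards Exact in Stochastic Games with Linear Temporal Logic Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted rewards for linear temporal logic (LTL) objectives in turn-based stochastic games. Bozkurt, Wang, Zavlanos and Pajic handle $k$ Rabin pairs by letting the controller switch among $k$ copies of the game, which gives only a lower bound on the satisfaction probability. We ask what happens if the environment cannot see which copy is in use. We first prove that a nondeterministic Büchi automaton with a private run gives the correct limit value in every stochastic game if and only if it is good for Markov decision processes. Two discount factors therefore suffice for all of LTL. We then show that the private $k$-copy game is exact in the limit if and only if its three discount factors satisfy $(1-\gamma)(1-\gamma_C)^{k-1}=o((1-\gamma_B)^k)$. Finally, we replace secrecy by a $(k+1)\times(k+1)$ discount matrix and recover optimal control strategies.

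## I. Introduction

Reinforcement learning (RL) for an LTL task needs a reward whose optimal value reflects the probability of satisfying the task. For Markov decision processes (MDPs), one translates the task into a nondeterministic Büchi automaton, lets the controller choose the run, and rewards accepting transitions [2], [3]. This works for the automata that are *good for MDPs* (GFM), which include the usual limit-deterministic ones and recognize all $\omega$-regular languages [4], [5].

In a game, the environment can observe a nondeterministic guess and then falsify it. Games have therefore been taken to require deterministic or good-for-games automata [6], [7]. Bozkurt et al. [1] gave an exact reward for one Rabin pair, using three discount factors. For $k$ pairs they introduced a $k$-copy game, which can lose the entire value. The exact methods of [8] and [9] use deterministic parity automata, with one scale of discounting per color as in [10]. Converting $k$ Rabin pairs to parity multiplies the state space by up to $k!$ and uses up to $2k+1$ colors [11].

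The copy index in [1], however, is bookkeeping internal to the controller, and the task gives no reason to show it to the environment. The closest work on hiding a run concerns stochastically resolvable automata [12], [13]. For expressiveness its conclusion is negative: Büchi automata that can be resolved almost surely against an adversary who does not see the run recognize only deterministic Büchi languages [12, Theorem 22]. A discounted reward asks for less, namely a long but finite period of success. Drucker [14] showed that private randomization can find safe finite intervals in adversarial sequences, and this idea motivates our approach.

In this work, we show that privacy and discounting together remove the loss, although neither does so alone. With a private run, the Büchi automata that are exact for all stochastic games are precisely the GFM automata (Theorem 1). For the $k$-copy game we find the exact condition on the discount factors, together with an error bound (Theorem 2). The switching rule behind this bound needs no knowledge of the game, and averaging over it gives a reward that selects optimal strategies (Theorem 3). Compared with the route through parity, $k+1$ copies and three scales replace $k!$ copies and $2k+1$ scales. These results concern the reduction to rewards. The resulting games are not finite perfect-information games with Markovian rewards, and we do not claim that minimax-Q solves them.

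## II. Preliminaries and Problem Statement

### A. Stochastic Games

**Definition 1 (Stochastic games).** A game $\mathcal G$ has a finite state set $S$, partitioned between the controller and the environment, and an initial state $s_0$. It has finite nonempty action sets $A(s)$, transition probabilities $P(s,a,s')$, and a labeling $L:S\to\Sigma$. It is an MDP if the environment has no choices.

A strategy maps histories $h_t=s_0a_0\dots s_t$ to distributions over actions. We write $\mu$ for control strategies and $\nu$ for environment strategies. The value of an objective $\varphi$ is
$$Pr_*(\mathcal G\models\varphi)=\sup_\mu\inf_\nu Pr_{\mu,\nu}(\varphi).$$

A *Rabin($k$) game* has pairs $(C_i,B_i)$, $i\in[k]=\{1,\dots,k\}$, of sets of states, with $C_i\cap B_i=\varnothing$ without loss of generality. A set of states is *accepting* if, for some $i$, it meets $B_i$ and avoids $C_i$. The objective $\varphi_{\rm Acc}$ is that the set of states visited infinitely often is accepting. The product with a deterministic Rabin automaton (DRA) turns any game with an $\omega$-regular objective into a Rabin game with the same histories.

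**Example 1.** In the game $\mathcal G_k$, the states are $1,\dots,k$, the play starts at $1$, and the environment freely chooses each next state. Let $B_i=\{i\}$ and $C_i=\{i+1,\dots,k\}$. Every path satisfies the pair of its largest recurring state, so the value is $1$.

An *end component* (EC) is a nonempty set of state–action pairs whose states include all successors of its pairs and are strongly connected by them. We use two standard facts [15], [16].

- **(F1)** In a Rabin game the controller has an optimal pure memoryless strategy. The environment has a finite-memory strategy that holds the satisfaction probability to at most the value.
- **(F2)** The pairs played infinitely often almost surely form an EC. Playing uniformly within an EC almost surely visits all its states infinitely often. The maximal ECs within any set of pairs have disjoint state sets.

### B. Automata

**Definition 2 (Automata).** An automaton $\mathcal A$ has a finite state set $Q$, an initial state $q_0$, a complete transition relation $\delta\subseteq Q\times\Sigma\times Q$, and disjoint sets $B,C\subseteq\delta$. A run is accepting if it uses $B$ infinitely often and $C$ finitely often. The words with an accepting run form the language $\mathcal L(\mathcal A)$. If $C=\varnothing$, then $\mathcal A$ is a Büchi automaton.

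In the product of a game with $\mathcal A$, step $t$ has two parts. The controller first chooses a transition $e_t=(q_t,L(s_t),q_{t+1})$, and the owner of $s_t$ then chooses $a_t$. A rule for choosing the transitions from the history is a *resolver*.

A Büchi automaton is **GFM** if, in every finite MDP, the maximal probability of an accepting run in the product equals the maximal probability of $\mathcal L(\mathcal A)$ [4].

**Definition 3 ($k$-copy automaton).** For a Rabin($k$) game, $\mathcal A_k$ reads the states of the game. It has state set $[k]$, initial state $1$, and all transitions $(i,s,j)$. Such a transition is in $C$ if $i\ne j$ or $s\in C_i$. It is in $B$ if $i=j$ and $s\in B_i$.

The language of $\mathcal A_k$ is $\varphi_{\rm Acc}$. Its product with the game is the $k$-copy game of [1], except that a switch is available at every step and takes no extra time.

### C. Discounted Returns

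Write $\alpha=1-\gamma$, $\beta=1-\gamma_B$ and $\kappa=1-\gamma_C$, where $0<\alpha\le\beta\le\kappa<1$. Following [1], the return of a run is
$$\mathrm{Ret}=\sum_{t\ge0}R(e_t)\prod_{j<t}\Gamma(e_j),\qquad
(R(e),\Gamma(e))=\begin{cases}(\beta,\,1-\beta)&e\in B,\\(0,\,1-\kappa)&e\in C,\\(0,\,1-\alpha)&\text{otherwise.}\end{cases}$$

It has a useful probabilistic reading. Take independent uniform variables $\xi_t\in[0,1]$, and say that step $t$ *fires* if $\xi_t\le1-\Gamma(e_t)$. Then $\mathbb E[\mathrm{Ret}]$ is the probability that the first step to fire is a $B$-transition.

A sequence of parameters is *admissible* if $\kappa\to0$, $\beta/\kappa\to0$ and $\alpha/\beta\to0$. We use Theorem 1 of [1] in the following form.

- **(F3)** If $e_t$ is a function of the current state of a fixed finite Markov chain, then along every admissible sequence $\mathbb E[\mathrm{Ret}]$ tends to the probability that the run is accepting.

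### D. Problem Formulation

**Definition 4 (Private product).** In the private product of $\mathcal G$ and $\mathcal A$, the controller observes everything and may use private randomness. The environment uses a strategy of $\mathcal G$, so it observes all states and actions of $\mathcal G$ but not the run. We write $V=\sup\inf\mathbb E[\mathrm{Ret}]$ for the value that the controller can guarantee.

The environment thus keeps all the power it has in the original problem, and it may know the controller's strategy and resolver.

**Problem 1.** For which automata and discount factors does $V$ converge to $Pr_*(\mathcal G\models\mathcal L(\mathcal A))$ in every game $\mathcal G$?

## III. Exact Rewards from Private Runs

We begin with two general bounds. We then treat Büchi automata and the $k$-copy automaton, and finally extract control strategies.

### A. General Bounds

**Lemma 1.** Along every admissible sequence, $\limsup V\le Pr_*(\mathcal G\models\mathcal L(\mathcal A))$. If $\mathcal G$ is an MDP, then $V$ tends to the maximal probability of an accepting run in the product.

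*Proof.* If $\mathcal G$ is an MDP, so is the product. Both the return and the acceptance probability are then maximized by pure memoryless strategies. There are finitely many of these, so (F3) gives the second claim.

For a general game, fix an optimal finite-memory environment strategy, which exists by (F1). This leaves a finite MDP in which an accepting run has probability at most $Pr_*(\mathcal G\models\mathcal L(\mathcal A))$. The first claim now follows from the second. ∎

For lower bounds, we fix a pure memoryless strategy $\mu$ in a Rabin game and delete the controller actions that it does not use. Define
$$x_\mu(s)=\inf_\nu Pr_{\mu,\nu}(s\models\varphi_{\rm Acc}),\qquad Z=\{s:x_\mu(s)=0\}.$$

**Lemma 2.** Every EC that avoids $Z$ has an accepting state set. Under every $\nu$, the probability of never visiting $Z$ is at least $x_\mu(s_0)$.

*Proof.* By (F2), the states of a non-accepting EC lie in $Z$. The objective is prefix-independent, so $x_\mu(s)\le\sum_{s'}P(s,a,s')x_\mu(s')$ for every remaining action. Thus $x_\mu(s_t)$ is a submartingale with values in $[0,1]$. Stopping it on entering $Z$ gives $x_\mu(s_0)\le Pr(s_0,\dots,s_t\notin Z)$ for every $t$. ∎

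### B. Büchi Automata to Discounted Rewards

For a Büchi automaton, $V=V(\alpha,\beta)$ does not depend on $\kappa$ and is nonincreasing in $\alpha$. Let $V(0^+,\beta)=\lim_{\alpha\to0}V(\alpha,\beta)$.

**Theorem 1.** A Büchi automaton $\mathcal A$ is GFM if and only if, for every stochastic game $\mathcal G$,
$$\lim_{\beta\to0}V(0^+,\beta)=Pr_*(\mathcal G\models\mathcal L(\mathcal A)).\tag{1}$$
In that case $V(0^+,\beta)\ge Pr_*(\mathcal G\models\mathcal L(\mathcal A))$ for every $\beta$.

Before proving Theorem 1, we show how to respond to a known environment strategy. The difficulty is that GFM is a property of finite systems, whereas the strategy may use infinite memory. We extract a finite Markov chain from the way the continuation values order the automaton states.

Replace $\mathcal G$ by its product with a DRA for $\mathcal L(\mathcal A)$, keeping the labels, and fix $\mu$ and $Z$ as above. The DRA is used only in the analysis and in $\mu$. It plays no role in the reward. Let $N\le\infty$ be the total number of $B$-transitions in the run.

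**Lemma 3.** If $\mathcal A$ is GFM, then for every $\nu$ and every $\beta\in(0,1)$,
$$\sup_\rho\ \mathbb E_{\mu,\nu,\rho}\big[1-(1-\beta)^N\big]\ge x_\mu(s_0),$$
where $\rho$ ranges over pure resolvers.

*Proof.* Merge $Z$ into an absorbing state $z$ with one action and an arbitrary label. Let $\Omega$ be the event that $z$ is never visited. By Lemma 2, we may assume $Pr(\Omega)>0$.

For a history $h_t$ of positive probability, define $f_t\in[0,1]^Q$ by
$$f_t(q)=\inf_\rho\mathbb E\big[(1-\beta)^{N_{\ge t}}\mathbf 1_\Omega\mid h_t\big].$$
Here $\rho$ starts in $q$ at time $t$, and $N_{\ge t}$ counts its $B$-transitions. By Lemma 2, it suffices to prove $f_0(q_0)=0$.

Put $c(e)=1-\beta$ for $e\in B$, and $c(e)=1$ otherwise. Taking a transition $e=(q,L(s_t),q')$ and continuing nearly optimally gives
$$f_t(q)\le c(e)\,\mathbb E[f_{t+1}(q')\mid h_t].\tag{2}$$

**Step 1: A stationary limit.** We use Krylov–Bogolyubov averaging. The measures
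$$\frac1n\sum_{t<n}\mathrm{Law}(s_t,f_t,a_t,s_{t+1},f_{t+1})$$
live on a compact metric space, so a subsequence converges weakly to a law $\lambda$ of a tuple $(s,f,a,s',f')$. It has three properties.

- **(P1)** $(s,f)$ and $(s',f')$ have the same law.
- **(P2)** Given $(s,f,a)$, the state $s'$ has law $P(s,a,\cdot)$.
- **(P3)** For each transition $e=(q,\sigma,q')$, almost surely on $\{L(s)=\sigma\}$ we have $f(q)\le c(e)\,\mathbb E[f'(q')\mid s,f]$.

For (P1), the two marginals of the $n$-th average differ by at most $1/n$ in total variation. Properties (P2) and (P3) are equivalent to
$$\mathbb E\big[g(s,f,a)\,(\mathbf 1_{s'=y}-P(s,a,y))\big]=0,\qquad
\mathbb E\big[g(s,f)\,\mathbf 1_{L(s)=\sigma}\,(c(e)f'(q')-f(q))\big]\ge0$$
for all states $y$ and all continuous $g\ge0$. These relations hold at each time $t$, by (2) and because $f_t$ is a function of $h_t$. Their integrands are continuous, so they pass to the limit.

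We have $\lambda(s\ne z)=Pr(\Omega)>0$. Since $z$ is absorbing, (P1) shows that $s=z$ if and only if $s'=z$, almost surely. Conditioning on $s\ne z$ therefore preserves (P1)–(P3). Steps 2 and 3 use this conditioned law.

**Step 2: A finite Markov chain.** The *type* of $(s,f)$ consists of the state $s$, the preorder that $f$ induces on $Q$, and the set $\{q:f(q)=0\}$. Let $\theta$ and $\theta'$ be the types of $(s,f)$ and $(s',f')$. Let $H$ be the finite set of types of positive probability, and $S_H$ the set of their underlying states.

The conditional law of $\theta'$ given $\theta$ makes $H$ a Markov chain. By (P1) it has a stationary distribution of full support, so it is a union of closed irreducible classes.

Fix a class, and consider the pairs $(s,a)$ that occur with positive probability together with a type in that class. By (P2), all their successors underlie types of the class, and every edge of the class is realized by one of these pairs. The pairs thus form an EC that avoids $Z$. By Lemma 2, the underlying states of every class form an accepting set.

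Let $S'$ be the set of states from which $S_H$ is reachable in the game graph. Define a Markov chain $\mathcal M$ on the disjoint union $S'\sqcup H$, starting at $s_0\in S'$.

- From $s\in S'$, it moves uniformly to an element of $S'\sqcup H$ whose underlying state is a successor of $s$.
- On $H$, it moves as above.

Labels are those of the underlying states.

From every state of $S'$ there is a path of positive length to $S_H$, so $\mathcal M$ is well defined and almost surely enters $H$. Every state of $S_H$ has positive limiting frequency, and hence is reachable from $s_0$ by a path of positive length. Thus every type in $H$ is reachable in $\mathcal M$.

Almost every path of $\mathcal M$ projects to a path of the game that satisfies the Rabin condition, so its label sequence lies in $\mathcal L(\mathcal A)$. Since $\mathcal A$ is GFM, some pure memoryless resolver $r$ on $\mathcal M\times\mathcal A$ accepts almost surely. For $y\in H$, let $W(y)$ be the nonempty set of states $q$ such that $(y,q)$ is reachable under $r$.

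**Step 3: The vector $f$ vanishes on $W(\theta)$.** Set
$$F=\max_{q\in W(\theta)}f(q),\qquad F'=\max_{q\in W(\theta')}f'(q).$$
Call $(y,q)$ *maximal* if $q$ is a greatest element of $W(y)$ in the preorder recorded by $y$. Call $y$ *null* if $W(y)$ is contained in the zero set recorded by $y$.

Let $(y,q)$ be maximal, and let $e=r(y,q)$ have target $q'$. On $\{\theta=y\}$ we have $q'\in W(\theta')$ almost surely. By (P3),
$$F=f(q)\le c(e)\,\mathbb E[f'(q')\mid s,f]\le\mathbb E[f'(q')\mid s,f]\le\mathbb E[F'\mid s,f].\tag{3}$$
Every type has a maximal pair, and $\mathbb E F=\mathbb E F'$ by (P1). Hence all inequalities in (3) are almost surely equalities. This has three consequences.

1. We have $f'(q')=F'$ almost surely on $\{\theta=y\}$. So $(y',q')$ is maximal for every successor $y'$ of $y$.
2. If $e\in B$, then $F=(1-\beta)F$ on $\{\theta=y\}$, so $y$ is null.
3. If $y$ is null, then $F'=0$ almost surely on $\{\theta=y\}$, so every successor of $y$ is null.

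Start from a maximal pair in any class. This pair is reachable under $r$, and $r$ accepts almost surely, so some path under $r$ leads from it to a $B$-transition. By 1 and 2, the class contains a null type. By 3, all its types are null. Thus $F=0$ almost surely.

**Step 4: Return to the play.** On the actual play, follow $r$ as long as $s_t\in S'$, and resolve arbitrarily afterwards. Let $q_t$ be the resulting automaton state.

Suppose that $t\ge1$ and $s_t\in S_H$. Then $s_0,\dots,s_{t-1}\in S'$, and $\mathcal M$ can move from $s_{t-1}$ to every type in $H$ with underlying state $s_t$. Since $q_t$ was chosen at step $t-1$, it belongs to
$$U(s_t)=\bigcap\{W(y):y\in H\text{ has underlying state }s_t\}.$$

Define a continuous function $\Phi$ by $\Phi(s,f)=\sum_{q\in U(s)}f(q)$ for $s\in S_H$, by $\Phi(z,f)=0$, and by $\Phi=1$ elsewhere. Iterating (2) gives, for every $t\ge1$,
$$f_0(q_0)\le\mathbb E[f_t(q_t)]\le\mathbb E[\Phi(s_t,f_t)].$$
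Averaging over $t$ and passing to the limit gives $f_0(q_0)\le\int\Phi\,d\lambda$. The integral is $0$ by Step 3. ∎

We now use privacy to remove the dependence of the resolver on $\nu$.

*Proof of Theorem 1.* Let $\mathcal A$ be GFM, and take $\mu$ optimal. Let $N_n$ count the $B$-transitions in the first $n$ steps, and put
$$g_n(\rho,\nu)=\mathbb E_{\mu,\nu,\rho}\big[1-(1-\beta)^{N_n}\big].$$

Pure resolvers and pure environment strategies for $n$ steps form a finite matrix game. Let $v_n$ be its value. By the minimax theorem and Kuhn's equivalence of mixed and behavioral strategies, two things hold.

- A private mixture of pure resolvers guarantees $v_n$ against every $\nu$.
- Some environment strategy $\nu_n$ satisfies $g_n(\rho,\nu_n)\le v_n$ for every $\rho$.

There are countably many histories, so a subsequence of $(\nu_n)$ converges pointwise to a strategy $\nu$. For $j\le n$ we have $g_j(\rho,\nu_n)\le v_n$. Since $g_j$ depends continuously on finitely many action probabilities, $g_j(\rho,\nu)\le\sup_nv_n$ for all $j$ and $\rho$. Letting $j\to\infty$ and applying Lemma 3 gives $\sup_nv_n\ge x_\mu(s_0)$.

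Every run satisfies $\mathrm{Ret}\ge(1-\alpha)^n(1-(1-\beta)^{N_n})$. Thus $V(\alpha,\beta)\ge(1-\alpha)^nv_n$ for all $n$, and
$$V(0^+,\beta)\ge x_\mu(s_0)=Pr_*(\mathcal G\models\mathcal L(\mathcal A)).$$

Now take any Büchi automaton, any game, and any sequence $\beta\to0$. Choose $\alpha\le\beta^2$ with $V(\alpha,\beta)\ge V(0^+,\beta)-\beta$, and put $\kappa=\sqrt\beta$. This sequence is admissible, so both claims of Lemma 1 hold for $V(0^+,\beta)$. The first claim completes the proof of (1) for GFM automata. The second shows that (1), applied to MDPs, implies that $\mathcal A$ is GFM. ∎

### C. The Private $k$-Copy Game

Theorem 1 does not say how small $\alpha$ must be. For the $k$-copy automaton we can answer this exactly. Put
$$\Delta=\frac\kappa\beta\Big(\frac\alpha\kappa\Big)^{1/k},\qquad\text{so that}\qquad\Delta^k=\frac{\alpha\kappa^{k-1}}{\beta^k}.$$

**Theorem 2.** Fix $k$ and an admissible sequence. The value $V$ of the private product with $\mathcal A_k$ tends to $Pr_*(\mathcal G\models\varphi_{\rm Acc})$ for every Rabin($k$) game if and only if $\Delta\to0$. Moreover, every such game has a constant $K$ for which, for all parameters,
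$$V\ge Pr_*(\mathcal G\models\varphi_{\rm Acc})-K(\kappa+\Delta).\tag{4}$$

For $k=1$, the condition is already part of admissibility. For $(\kappa,\beta,\alpha)=(\varepsilon,\varepsilon^2,\varepsilon^a)$, it says $a>k+1$. The experiments in [1] use $a=3$ with two pairs, which is exactly the boundary case.

The proof uses an explicit resolver. Let $\mathcal A_k^+$ be the copy automaton with an additional initial copy $0$ for the pair $(C_0,B_0)=(\varnothing,\varnothing)$. Its language is still $\varphi_{\rm Acc}$.

**Definition 5 (Random switching rule).** Let $\eta=\alpha/\kappa$ and $i_0=0$. At step $t$, independently with probability $\eta$, the rule *redraws*: it chooses $i_{t+1}$ uniformly from $[k]$. Otherwise it sets $i_{t+1}=0$ if $s_t\in C_{i_t}$, and $i_{t+1}=i_t$ if not.

Before proving Theorem 2, we show that a redraw often lands in a long successful interval. Fix $\mu$ and $Z$ as in Section III-A. Let $n=|S|$, let $p_{\min}$ be the least positive transition probability, and put $p=p_{\min}^n$ and $D=\lceil n/p\rceil$. A pair in a set $X$ of state–action pairs is *loose in $X$* if it belongs to no EC contained in $X$. The next lemma is a standard transience estimate.

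**Lemma 4.** From any history and under any $\nu$, with probability at least $p$, fewer than $n$ loose pairs are played before the first pair outside $X$. Consequently, their expected number is at most $D$.

*Proof.* Partition $S$ into *cells*: the state sets of the maximal ECs in $X$, and singletons. We claim that every nonempty family of cells has a member in which each loose pair has a successor outside the family.

Otherwise, choose in each member a loose pair whose successors all stay in the family. Take a bottom strongly connected component of the resulting graph on cells. Its chosen pairs, together with its maximal ECs, form an EC in $X$ that contains a loose pair. This is a contradiction.

Removing such members one at a time orders the cells so that every loose pair has a successor in an earlier cell. The other pairs of $X$ preserve the cell. With probability at least $p$, each of the first $n$ loose pairs, as far as they are played, leads to an earlier cell. At most $n-1$ such descents are possible within $X$, which proves the first claim. Repeating it bounds the expectation by $n/p$. ∎

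We organize the ECs that avoid $Z$ into a forest. Its roots are the maximal ones. For a node $E$, use Lemma 2 to choose an index $i(E)$ such that $E$ meets $B_{i(E)}$ and avoids $C_{i(E)}$.

- A pair of $E$ is *marked* if its state is in $B_{i(E)}$.
- The children of $E$ are the maximal ECs among its unmarked pairs.
- The *own* pairs of $E$ are those in no child. They include all marked pairs.

Descendants of $E$ avoid $B_{i(E)}$, so the indices along a branch are distinct. The forest therefore has at most $k$ levels and at most $kn$ nodes. We apply these terms to a step $t$ through its pair $(s_t,a_t)$.

Fix an integer $m\ge1$ and a block of $\ell=32D(6Dm)^k$ consecutive steps. A time $t$ in the block is *good* if, for some $i\in[k]$, an interval of the block starting at $t$ contains $m$ visits to $B_i$ and none to $C_i$.

**Lemma 5.** There is an integer $m_0$, depending only on the game, such that the following holds for $m\ge m_0$. Given any history up to the start of the block, and under any $\nu$, with probability at least $1/2$ the block visits $Z$ or contains at least $\ell/2$ good times other than its first.

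*Proof.* Put $u=\lceil2m/p\rceil$, so that $nu\le3Dm$. For a time $t$ and a node $E$, consider the event that, starting at $t$, the play stays in $E$ until it has made $nu$ own steps, fewer than $m$ of which are marked.

Divide these own steps into $u$ groups of $n$. Apply Lemma 4 to the unmarked pairs of $E$. Given the past, a group is completed within $E$ without a marked step with probability at most $1-p$. By stochastic domination and the Chernoff bound, the event has probability at most
$$Pr(\mathrm{Bin}(u,p)<m)\le e^{-m/4}.$$
Choose $m_0$ so that $kn\ell e^{-m/4}\le1/4$ for all $m\ge m_0$. With probability at least $3/4$, none of these events then occurs for any node and any $t$ in the block.

Assume that none occurs. We claim that an interval of the block whose steps all lie in a node $E$ of height $d$ contains at most $(6Dm)^d$ times that are not good. Leaves have height $1$.

Let $J$ be the longest final segment of the interval with fewer than $m$ marked steps. All earlier times of the interval are good, with index $i(E)$. The segment $J$ has fewer than $3Dm$ own steps. These cut it into at most $3Dm$ intervals. Each lies in a single child, because children are closed under successors and have disjoint state sets. By induction, the number of times that are not good is at most
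$$3Dm+3Dm\,(6Dm)^{d-1}\le(6Dm)^d.$$

Finally, apply Lemma 4 to all pairs with states outside $Z$. By Markov's inequality, with probability at least $3/4$ the block has fewer than $4D$ steps outside the roots before it visits $Z$.

Both events hold together with probability at least $1/2$. If they do and the block avoids $Z$, at most $4D+4D(6Dm)^k\le\ell/4$ of its times are not good. The claim follows since $3\ell/4-1\ge\ell/2$. ∎

**Lemma 6.** There is a constant $K$, depending only on the game, such that $\mu$ and the random switching rule achieve
$$\mathbb E[\mathrm{Ret}]\ge x_\mu(s_0)-K(\kappa+\Delta)$$
in $\mathcal A_k^+$ against every $\nu$. Some resolver for $\mathcal A_k$ achieves the same bound.

*Proof.* First suppose that $m\ge m_0$, $\beta m\le1$ and $\eta\ell\le1/2$. Let $T$ be the first step at which the play is in $Z$ or a $B$-transition of the rule fires. Since $\mu$ and $\nu$ ignore the run, the path is independent of the redraws and of the variables $\xi_t$.

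Cut time into blocks of length $\ell$, and condition on the path in a block. Let $t$ be a good time with index $i$, other than the first time of the block. Consider the event that the only redraw in the block is at step $t-1$ and chooses $i$. Its probability is $\eta(1-\eta)^{\ell-1}/k\ge\eta/(2k)$. On this event the rule takes at least $m$ transitions in $B$ within the block. One of them fires with probability at least $1-(1-\beta)^m\ge\beta m/2$.

These events are disjoint for different $t$. By Lemma 5, given any past in which $T$ has not yet occurred, $T$ falls in the next block with probability at least
$$\frac12\cdot\frac\ell2\cdot\frac\eta{2k}\cdot\frac{\beta m}2.$$
Hence
$$\mathbb E[T+1]\le\frac{16k}{\eta\beta m}.\tag{5}$$

Every $C$-transition of the rule is a redraw or a return to copy $0$, and there are no more returns than redraws. The expected number of $C$-transitions up to step $T$ is therefore at most $2\eta\,\mathbb E[T+1]$.

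To obtain a resolver for $\mathcal A_k$, start in copy $1$ and simulate the rule. Whenever the rule sets $i_{t+1}=0$, use copy $i(E)$ if $s_t$ is a state of a root $E$, and copy $1$ otherwise. All $B$-transitions of the rule are preserved.

Only a transition $(0,s_t,0)$ can become a new $C$-transition. If step $t-1$ lies in a root $E$, it becomes $(i(E),s_t,i(E))$, which is not in $C$. New $C$-transitions thus occur only at step $0$ or directly after a step outside the roots. By Lemma 4, their expected number up to $T$ is at most $D+1$.

For either resolver, the event $\{T\ge t\}$ and the transition $e_t$ are jointly independent of $\xi_t$. By a union bound and (5), the probability that a transition outside $B$ fires by step $T$ is at most
$$(\alpha+2\kappa\eta)\,\mathbb E[T+1]+(D+1)\kappa\le\frac{48k\kappa}{\beta m}+(D+1)\kappa.\tag{6}$$
If no such transition fires and the path never visits $Z$, the first step to fire is a $B$-transition. By Lemma 2, $\mathbb E[\mathrm{Ret}]$ is at least $x_\mu(s_0)$ minus the right side of (6).

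It remains to choose $m$. Let $c_0=(64D)^{-1/k}/(6D)$ and
$$m^*=\min\{1/\beta,\ c_0(\kappa/\alpha)^{1/k}\},\qquad\text{so that}\qquad\frac{\kappa}{\beta m^*}=\max\{\kappa,\Delta/c_0\}.$$
If $m^*\ge m_0$, then $m=\lfloor m^*\rfloor\ge m^*/2$ satisfies all three assumptions, and (6) proves the lemma. Otherwise $\max\{\kappa,\Delta/c_0\}\ge1/m_0$, and the bound is trivial for large $K$. ∎

*Proof of Theorem 2.* Lemma 6 with an optimal $\mu$ gives (4). Together with Lemma 1, this proves convergence when $\Delta\to0$.

For the converse, take the game $\mathcal G_k$ of Example 1 and put $b=\lceil\kappa/\beta\rceil$, which is eventually at least $2$. Number the steps from $1$. The environment plays the *ruler path with base $b$*, whose $t$-th state is the largest $i\le k$ such that $b^{i-1}$ divides $t$.

A stretch of a run without $C$-transitions stays in one copy. If that copy is $i<k$, the stretch contains no multiple of $b^i$, so it has at most $b-1$ transitions in $B$. Copy $k$ offers a $B$-transition only at multiples of $b^{k-1}$.

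Fix any resolver. Let $\tau$ be the first step to fire, and let $N_B$ and $N_C$ count the $B$- and $C$-transitions up to and including step $\tau$. Then
$$N_B\le(b-1)(N_C+1)+\tau/b^{k-1}.\tag{7}$$
Write $v=\mathbb E[\mathrm{Ret}]$. Summing the firing probabilities over the steps gives
$$\beta\,\mathbb EN_B=v,\qquad\kappa\,\mathbb EN_C+\alpha\,\mathbb E[\tau-N_B-N_C]=1-v.$$
Hence $\kappa\,\mathbb EN_C\le1-v$ and $\alpha\,\mathbb E\tau\le1-v+\alpha/\beta$.

Multiply (7) by $\beta$ and take expectations. Since $\beta(b-1)\le\kappa$ and $\beta/b^{k-1}\le\alpha\Delta^{-k}$, we obtain
$$v\le(1-v)+\kappa+\Delta^{-k}(1-v+\alpha/\beta).$$
If $\Delta\ge\Delta_0>0$ along a subsequence, it follows that $\limsup V\le1-1/(2+\Delta_0^{-k})$ along that subsequence. The value of $\mathcal G_k$ is $1$, so convergence fails. ∎

### D. Controller Synthesis Without Secrecy

The random switching rule uses only the Rabin pairs and the discount factors, so it can be built into the reward. Let $\Lambda_s(i,j)$ be the probability that the rule moves from copy $i$ to copy $j$ on reading $s$. Define
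$$\widehat\Gamma_s(i,j)=\Lambda_s(i,j)\,\Gamma(i,s,j),\qquad\widehat R_s(i)=\sum_j\Lambda_s(i,j)\,R(i,s,j).$$
With $w_0=(1,0,\dots,0)$, the conditional expectation of the return given the path is
$$\widehat{\mathrm{Ret}}=\sum_{t\ge0}w_0\,\widehat\Gamma_{s_0}\cdots\widehat\Gamma_{s_{t-1}}\,\widehat R_{s_t}.\tag{8}$$
This has the form of the return in [1], with a matrix in place of the scalar discount. It is a deterministic function of the path, so nothing remains to be hidden.

Let $\mathcal N$ be the finite set of memoryless environment strategies that play uniformly on a subset of the actions at each state.

**Theorem 3.** Take an admissible sequence with $\Delta\to0$, for example $(\kappa,\beta,\alpha)=(\varepsilon,\varepsilon^2,\varepsilon^{k+2})$. In every Rabin($k$) game,
$$\sup_\mu\inf_\nu\mathbb E_{\mu,\nu}\big[\widehat{\mathrm{Ret}}\big]\longrightarrow Pr_*(\mathcal G\models\varphi_{\rm Acc}).$$
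From some point of the sequence on, every maximizer of $\inf_\nu\mathbb E_{\mu,\nu}[\widehat{\mathrm{Ret}}]$ among pure memoryless strategies is optimal for $\varphi_{\rm Acc}$ against all environment strategies. The same holds for maximizers of $\min_{\nu\in\mathcal N}\mathbb E_{\mu,\nu}[\widehat{\mathrm{Ret}}]$.

*Proof.* The limit follows from Lemma 6 and from Lemma 1 applied to $\mathcal A_k^+$.

Fix a pure memoryless $\mu$. We recall why some $\nu\in\mathcal N$ attains $x_\mu(s_0)$ (see [17]). Two non-accepting ECs that share a state have a non-accepting union, so the maximal non-accepting ECs are disjoint. Let $\nu$ play uniformly inside them, and elsewhere follow a pure memoryless strategy that maximizes the probability of reaching them. By (F2), this $\nu$ is optimal.

Lemma 1, applied to the Markov chain induced by $(\mu,\nu)$, gives $\limsup\mathbb E_{\mu,\nu}[\widehat{\mathrm{Ret}}]\le x_\mu(s_0)$. With Lemma 6, both the infimum over all environment strategies and the minimum over $\mathcal N$ tend to $x_\mu(s_0)$. There are finitely many pure memoryless $\mu$. So every suboptimal one eventually scores strictly less than every optimal one. ∎

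The last claim makes the reduction usable without a model. The expected return of each pair $(\mu,\nu)$ can be estimated from episodes of expected length at most $1/\alpha$. For a sufficiently small fixed $\varepsilon$, the strong law of large numbers shows that the empirical maximin strategy is almost surely eventually optimal. This exhaustive search is correct, but it is not efficient.

## IV. Case Studies

We use the games of Example 1 to show why the hypotheses are needed.

### A. Privacy and Discounting Are Both Needed

Consider $\mathcal G_2$ with $\mathcal A_2$, which is essentially the counterexample in Fig. 3 of [1]. By Theorem 2, the private discounted value tends to $1$ when $\Delta\to0$.

If the environment sees the run, it always chooses $s_{t+1}\ne q_{t+1}$. No $B$-transition occurs after the first step, and the discounted value is at most $\beta$.

Now keep the run private, but require it to be accepting. Suppose that a resolver accepts with probability at least $v$ on every path, and fix $\epsilon>0$. On a path that ends in $1^\omega$, an accepting run eventually stays in copy $1$. So any prefix can be extended by $1$s until the run is in copy $1$ with probability at least $v-\epsilon$. Append a $2$ and repeat.

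By the reverse Fatou lemma, the run on the resulting path has infinitely many $C$-transitions with probability at least $v-\epsilon$. Thus $v\le1-v+\epsilon$ for every $\epsilon$, and $v\le1/2$.

### B. No Fixed Power Works for All GFM Automata

The iterated limit in Theorem 1 cannot be replaced by $\alpha=\beta^a$ with a universal $a\ge1$. Take $k>a$ and the standard GFM automaton for a Rabin condition [7, Definition 1]. It waits and then commits to one pair $i$. Afterwards it takes accepting transitions on $B_i$ and falls into a rejecting sink on $C_i$.

In $\mathcal G_k$, let the environment play the ruler path with base $b=\lceil1/\beta\rceil$. A run committed to $i<k$ has at most $b-1$ accepting transitions. Its return is at most $1-(1-\beta)^{1/\beta}$, which tends to $1-1/e$. A run committed to $k$ has return at most
$$\beta\sum_{j\ge1}(1-\alpha)^{j(b^{k-1}-1)}\le\frac{\beta}{\alpha(b^{k-1}-1)}\longrightarrow0.$$
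Hence $\limsup V\le1-1/e$, although the value of the game is $1$.

## V. Conclusions

We showed that a Büchi automaton with a private run gives the correct limit of discounted values in all stochastic games exactly when it is good for MDPs. For the $k$-copy construction, we determined the exact condition on the three discount factors and obtained a matrix-discounted return that selects optimal strategies. Two questions remain open. One is whether each GFM automaton admits its own exponent $a$ for which $\alpha=\beta^a$ suffices. The other is how to optimize the return (8) with a practical learning algorithm.
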